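# CERTIFIED CAUSAL BAYESIAN OPTIMIZATION: INSTANCE OPTIMALITY UNDER ARBITRARY IDENTIFICATION BANDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partial identification confines each intervention response to an interval, and experiments must resolve what these intervals leave open. The simple-regret guarantee for PAG-CBO uses the intervals only through the set of actions that survive pruning. We give guarantees that depend on the whole band. For every kernel, a layered optimistic rule pays at each accuracy level only for actions that are near-optimal, still too wide, and have a lower envelope reaching the true optimum. For Matérn kernels of any smoothness and for discrete actions, we prove instance optimality under arbitrary bands. One algorithm comes within a factor $O(1+\ln\ln(1/\epsilon)/\ln(1/\delta))$ of any certifier tailored to the true response, if that certifier remains valid when the band is widened by $2\epsilon$ and the norm bound is multiplied by a constant. The factor is optimal over this class of problems, and the widening cannot be dropped. For general kernels on finite domains, the optimal worst-case factor is the information gain of a single intervention target, up to logarithms.

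## 1 INTRODUCTION

Causal Bayesian optimization combines observational data with costly interventions (Aglietti et al., 2020). When the causal structure is known only as a partial ancestral graph (PAG), the data may give only bounds on an effect (Bellot, 2024). PAG-CBO (Anonymous, 2026) turns these bounds into a simultaneous band $L\le f\le U$ for the mean response, and intersects it with kernel confidence intervals. On a finite grid $\mathbb A_h$ with discretization error $\tau_h$, Theorem 3 of that paper bounds the simple regret after $T$ outcomes by

$$O\left(\sqrt{\frac{\big(B^2+\gamma_T(\mathcal C_{O,h})+\ln(e/\delta_I)\big)\,\gamma_T(\mathcal C_{O,h})}{T}}\right)+\tau_h. \tag{1}$$

Here $B$ bounds the kernel norm, $\gamma_T$ is the maximum information gain, and $\mathcal C_{O,h}=\{a\in\mathbb A_h:L(a)\le\min_{\mathbb A_h}U\}$. Its authors ask for an instance-dependent analysis that uses the width profile $U-L$ across scales.

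Without a band, the rate $\sqrt{\gamma_T/T}$ is attainable up to logarithms (Vakili et al., 2021), and gap-dependent bounds are known (Camilleri et al., 2021; Shekhar & Javidi, 2022). For Lipschitz functions, Zhao (2026) determines the cost of certification instance by instance, up to an iterated logarithm. Appendix A reviews this work.

A band changes the problem in two ways. It can be discontinuous or have zero width at some actions, so the bump perturbations behind the usual lower bounds may be infeasible. It also interacts with the kernel: an observation at one action, combined with a one-sided bound at a second, can settle the response at a third.

We prove three results. **(i)** Under the assumptions of equation 1, we replace $\mathcal C_{O,h}$ by smaller sets determined by gaps and widths at each scale, and remove the information gain from the confidence factor (Theorem 1). **(ii)** We define a complexity for each response function and each band, and prove upper and lower bounds in terms of it. These hold on continuous Matérn domains with no discretization error (Theorem 2). **(iii)** We show that the iterated logarithm, the dependence on the kernel, and the widening of the band in this comparison are all necessary (Theorem 3).

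## 2 PROBLEM SETUP

An action $a=(\mathbb S,\boldsymbol x)$ has mean response $f(a)=\mathbb E[Y\mid\mathrm{do}(X_{\mathbb S}=\boldsymbol x)]$. Let $\mathbb A$ be the action space after structural pruning, which is assumed to preserve the minimum $f^\star=f(a^\star)$. The first three assumptions below follow from those of Anonymous (2026).

**Assumption 1 (Observational band).** *The observational data yield functions $L,U:\mathbb A\to[0,1]$ such that $L\le f\le U$ with probability at least $1-\delta_O$.*

We write $w=U-L$ and impose no regularity on $L$ or $U$.

**Assumption 2 (Kernel regularity).** *The response lies in the reproducing-kernel Hilbert space (RKHS) of a kernel $\kappa$ with $\kappa(a,a)\le1$, and $\|f\|_\kappa\le B$.*

**Assumption 3 (Outcomes).** *A query at $a$ returns an independent draw $Y$ from a law that depends only on $a$, has mean $f(a)$, and satisfies $\mathbb E e^{s(Y-f(a))}\le e^{s^2/8}$ for all $s$. Outcomes in $[0,1]$ qualify.*

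We condition on the observational data and set
$$\mathcal F=\{g:\|g\|_\kappa\le B,\ L\le g\le U\}.$$
Fix $\epsilon\in(0,1/2]$. Put $\eta_j=2^{-j}$ and $J=\lceil\log_2(8/\epsilon)\rceil$, so that $\epsilon/16<\eta_J\le\epsilon/8$.

**Kernel regression.** For $\lambda>0$ and outcomes $z$ at $a_1,\dots,a_n$, let $K_n$ be the Gram matrix and $k_n(a)=(\kappa(a_i,a))_i$. Define
$$\mu(a)=k_n(a)^\top(K_n+\lambda I)^{-1}z,\qquad \sigma^2(a)=\kappa(a,a)-k_n(a)^\top(K_n+\lambda I)^{-1}k_n(a).$$
For finite $\mathcal D$, let $\gamma_n(\mathcal D)$ be the maximum of $\frac12\ln\det(I+K_n/\lambda)$ over $\mathcal D^n$, with $\gamma_n(\varnothing)=0$.

**Certifiers.** An *$(\epsilon,\delta)$-certifier for a class $\mathcal G$* is a sequential, possibly randomized procedure that may stop after $N$ outcomes and return a pair $(\widehat a,\ell)$. For every response $g\in\mathcal G$, the probability that it stops and violates
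$$\ell\le\min g\le g(\widehat a)\le\ell+\epsilon \tag{2}$$
must be at most $\delta$. The stopping rule of PAG-CBO issues a certificate of this form. Let $\mathrm{OPT}_\epsilon(f;\mathcal G)$ be the infimum of $\mathbb E_fN$ over these certifiers, including those designed for the particular $f$.

**Noise in lower bounds.** Statements involving $\mathrm{OPT}$ use a fixed family of outcome laws $P_x$ with mean $x$ that obey Assumption 3 and satisfy $\mathrm{KL}(P_x\|P_y)\le c_0(x-y)^2$. Gaussian laws of variance $1/4$ qualify with $c_0=2$. Bernoulli laws qualify with $c_0=1/(b(1-b))$ when the class takes values in $[b,1-b]$.

## 3 LOCALIZATION, OPTIMIZATION, AND CERTIFICATION

We use two optimistic algorithms. The first works on a finite grid with any kernel. The second searches a tree of cells and uses the band and the norm bound jointly.

### 3.1 Localizing a response within the band

If $f$ and $g$ both respect the band, so does $f+\chi(g-f)$ for every function $\chi$ with values in $[0,1]$. A response that attracts the optimizer to a cell can therefore be turned into an alternative that differs from $f$ only near that cell. The next definition ensures that this operation also controls the kernel norm.

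**Definition 1 (Localizing tree).** *Let $M,\Lambda\ge1$. An $(M,\Lambda)$-tree has finitely many nonempty compact cells $Q\subseteq\mathbb A$ at each level $j=1,\dots,J$, with the following properties.*

- **(T1) Nesting.** *The level-1 cells cover $\mathbb A$. A cell of level $j<J$ is the union of its children, of which there are at most $\Lambda$.*
- **(T2) Probes.** *For a cell of level $j<J$ and $p\le1/2$, a fixed design of at most $M4^j\ln(1/p)$ queries yields a function $\mu_Q$. Whenever $\|f\|_\kappa\le B$, with probability at least $1-p$ it is accurate, meaning that $\sup_Q|\mu_Q-f|\le\eta_j/2$.*
- **(T3) Cut-offs.** *A cell of level $j$ has a window $W_Q\supseteq Q$ that meets the windows of at most $\Lambda$ cells of each level $i\le j$. Some $\chi_Q:\mathbb A\to[0,1]$ equals one on $Q$, vanishes off $W_Q$, and satisfies, for all $h$ in the RKHS,*
$$\frac{\|\chi_Qh\|_\kappa}{B}+\frac{\|\chi_Qh\|_\infty}{\eta_j}\le\Lambda\left(\frac{\|h\|_\kappa}{B}+\frac{\sup_Q|h|}{\eta_j}\right). \tag{3}$$

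The tree does not depend on the band. The kernel of PAG-CBO vanishes between different intervention targets, which motivates the following setting.

**Assumption 4 (Blocks).** *We have $B\ge1$ and $\kappa(a,a)=1$. The space $\mathbb A$ is a finite disjoint union of blocks, and $\kappa$ vanishes between blocks. Each block is either a cube $[0,1]^d$ with a Matérn kernel of smoothness $\nu>0$, or a finite set with any kernel.*

A discrete target with the identity kernel splits into singleton blocks. For a finite block $\mathcal D$, let $\Gamma_{\mathcal D}$ be $\gamma_n(\mathcal D)$ evaluated at $\lambda=B^{-2}$ and $n=\lceil2000|\mathcal D|\ln(2|\mathcal D|)\epsilon^{-2}\rceil$.

**Proposition 1 (Existence of localizing trees).** *Under Assumption 4, there is an $(M,\Lambda)$-tree whose parameters are the maxima over blocks of the following values.*

| Block | $M$ | $\Lambda$ | Cells of level $j$ |
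|---|---|---|---|
| Matérn | $C_\kappa$ | $C_\kappa$ | cubes of side $\asymp(\eta_j/B)^{1/\nu}$ |
| singleton | $C$ | $1$ | the block |
| finite set $\mathcal D$ | $C\,\Gamma_{\mathcal D}\ln(2\lvert\mathcal D\rvert)$ | $1$ | the block |

*Here $C$ is absolute, and $C_\kappa$ depends only on $d$, $\nu$, and the length scale.*

### 3.2 Decision state and algorithms

Algorithm 1 keeps the selection rule of PAG-CBO, which picks the least lower bound, but maintains a separate data set for each accuracy level. Fix an order on $\mathbb A_h$ and let
$$\rho=B\sqrt\lambda+\sqrt{\tfrac12\ln(2|\mathbb A_h|J/\delta_I)}.$$

**Algorithm 1** Layered optimism on a finite grid

1. Give each action level $0$ and the interval $[L_0(a),U_0(a)]=[L(a),U(a)]$. Start empty data sets $D_1,\dots,D_J$.
2. Let $\widehat a$ have the least current upper endpoint, and let $\widetilde R$ be that endpoint minus the least current lower endpoint. If $\widetilde R\le\epsilon$, stop.
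3. Select the first action $a$ with the least current lower endpoint. Let $j-1$ be its level.
4. If $w(a)\le\eta_j$, keep its interval. Otherwise compute $\mu,\sigma$ from $D_j$ alone. While $\rho\sigma(a)/\sqrt\lambda>\eta_j/2$, query $a$, add the outcome to $D_j$, and update $\mu,\sigma$. Then set
$$L_j(a)=\max\{L_{j-1}(a),\mu(a)-\eta_j/2\},\qquad U_j(a)=\min\{U_{j-1}(a),\mu(a)+\eta_j/2\}.$$
5. Raise $a$ to level $j$ and return to step 2.

For Algorithm 2, define $b^U=\min_a\max_{g\in\mathcal F}g(a)$, attained at $a^U$. Under Assumption 4, $\mathcal F$ is compact in the supremum norm, so the extrema below are attained. A minimum over the empty set is $+\infty$.

**Algorithm 2** Band-constrained tree search

A *run* with error level $\delta'$ sets $p=\delta'/(\Lambda(J+2))$ and proceeds as follows.

1. Put each level-1 cell in a queue with key $\ell(Q)=\min\{g(a):g\in\mathcal F,\ a\in Q\}$. For every finite key, here and below, record a minimizing action $a(Q)$.
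2. If the least key is at least $b^U-\epsilon$, return $(a^U,b^U-\epsilon)$. Otherwise remove a cell $Q$ with the least key. Let $j$ be its level.
3. If $j<J$, probe $Q$ and insert each child $Q'$ with key
$$\ell(Q')=\min\{g(a):a\in Q',\ g\in\mathcal F,\ \sup\nolimits_Q|g-\mu_Q|\le\eta_j/2\}.$$
4. If $Q$ is the $i$th removed cell of level $J$, test it in rounds $k=1,\dots,\max\{1,\lceil\log_8i\rceil\}$. Round $k$ takes the mean $\overline Y_k$ of $m_k=\lceil128\cdot8^k\epsilon^{-2}\ln(1/p)\rceil$ fresh outcomes at $a(Q)$. Reject $Q$ as soon as $\overline Y_k>\ell(Q)+\epsilon/2-\epsilon2^{-k}/4$. If no round rejects, return $(a(Q),\ell(Q))$.
5. Return to step 2.

The algorithm interleaves independent runs $r=1,2,\dots$ with error levels $\delta2^{-r}$. Run $r$ makes the queries whose indices are odd multiples of $2^{r-1}$. The first pair returned is the output.

Both algorithms stop without any intervention when $\inf U-\inf L\le\epsilon$ on their domain.

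### 3.3 Theoretical guarantees

**Localization across scales.** Let $f_h^\star=\min_{\mathbb A_h}f=f^\star+\tau_h$, and define
$$\mathcal A_\star=\{a\in\mathbb A_h:L(a)\le f_h^\star,\ w(a)>\epsilon\},$$
$$\mathcal A_j=\{a\in\mathcal A_\star:f(a)-f_h^\star\le2\eta_j,\ w(a)>\eta_j\}.$$
When the band covers $f$, we have $\mathcal A_j\subseteq\mathcal A_\star\subseteq\mathcal C_{O,h}$.

**Theorem 1 (Width-profile bound for every kernel).** *Under Assumptions 1–3, with probability at least $1-\delta_O-\delta_I$, the following hold throughout Algorithm 1.*

*(a) The recommendation satisfies $f(\widehat a)-f^\star\le\widetilde R+\tau_h$.*

*(b) The size $n_j$ of $D_j$ satisfies $n_j\le16\rho^24^j\gamma_{n_j}(\mathcal A_j)$. Hence the algorithm reaches $\widetilde R\le\epsilon$ within*
$$\sum_{j=1}^J\max\{n\ge0:n\le16\rho^24^j\gamma_n(\mathcal A_j)\}$$
*outcomes.*

*(c) Once $T\ge1$ outcomes have been collected, $\widetilde R\le2^{-k}$ for every $k$ such that $16\rho^2\sum_{j\le k}4^j\gamma_T(\mathcal A_j)<T$. Moreover,*
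$$\widetilde R\le10\rho\sqrt{\gamma_T(\mathcal A_\star)/T}. \tag{4}$$

Equation 4 bounds the certificate gap of the action that is actually returned, whereas equation 1 concerns an auxiliary queried action.

**Remark 1 (Very large grids).** One may use the smaller of $\rho$ and the coefficient $\sqrt{\lambda\beta}$ of Anonymous (2026, equation 9), computed from $D_j$ at confidence level $\delta_I/J$. That coefficient also depends only on query locations, so the same proof applies, with failure probability $\delta_O+2\delta_I$. This covers grids for which $\ln|\mathbb A_h|$ exceeds the information gain.

**Instance optimality.** Let $v=\min\{f^\star,b^U-\epsilon\}$. Call a cell $Q$ of level $j$ *critical* if some $g\in\mathcal F$ satisfies
$$\sup\nolimits_Q|g-f|\le2\eta_j\qquad\text{and}\qquad\min\nolimits_Qg\le v.$$
For a critical cell, knowing $f$ there to accuracy $2\eta_j$ does not exclude the value $v$, even together with the whole band and the norm bound. Define
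$$\Psi(f)=\sum_{j=1}^J4^j\,\#\{\text{critical cells of level }j\}.$$
For $\omega\ge0$, define the comparison class
$$\mathcal F_\omega=\{g:\|g\|_\kappa\le38\Lambda B,\ L-\omega\le g\le U+\omega\}.$$

**Theorem 2 (Cost of certification under an arbitrary band).** *Under Assumptions 2–4, fix an $(M,\Lambda)$-tree, any band, and $\delta\le1/8$. Algorithm 2 is an $(\epsilon,\delta)$-certifier for $\mathcal F$. There is an absolute constant $C$ such that, for every $f\in\mathcal F$,*
$$\mathbb E_fN\le CM\,\Psi(f)\ln\frac{\Lambda J}{\delta},\qquad\quad \mathrm{OPT}_\epsilon(f;\mathcal F_{2\epsilon})\ge\frac{\Psi(f)}{Cc_0\Lambda^3}\ln\frac1\delta. \tag{5}$$
*If $b^U<f^\star+\epsilon/2$, the same lower bound holds for $\mathrm{OPT}_{\epsilon/2}(f;\mathcal F_0)$, with no widening of the band.*

The last case arises when the observational data already give a tight upper bound for some near-optimal action.

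**Corollary 1 (Competitive ratio).** *If all blocks are Matérn or singletons, then for every band and every $f\in\mathcal F$,*
$$\mathbb E_fN\le C'\left(1+\frac{\ln\ln(8/\epsilon)}{\ln(1/\delta)}\right)\mathrm{OPT}_\epsilon(f;\mathcal F_{2\epsilon}). \tag{6}$$
*The constant $C'$ depends only on $c_0$ and the largest $C_\kappa$. It is independent of $f$, $L$, $U$, $B$, and the number of blocks. If other finite blocks are present, equation 6 holds with the extra factor $\max_{\mathcal D}\Gamma_{\mathcal D}\ln(2|\mathcal D|)$.*

This follows by inserting Proposition 1 into equation 5.

**Remark 2 (Procedures without a value certificate).** The lower bounds also apply to procedures that only have to return an action within the stated tolerance of the optimum, with $\Psi(f)$ replaced by $\Psi(f)-C\Lambda\epsilon^{-2}$.

**Theorem 3 (Sharpness).** *For Gaussian or Bernoulli outcomes, there are absolute constants $c,C>0$ with the following properties.*

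*(a) For all sufficiently small $\epsilon$ and all $\delta\le1/8$, there is a problem with singleton blocks on which every $(\epsilon,\delta)$-certifier for $\mathcal F$ has an instance $f\in\mathcal F$ with*
$$\mathbb E_fN\ge c\left(1+\frac{\ln\ln(8/\epsilon)}{\ln(1/\delta)}\right)\mathrm{OPT}_\epsilon(f;\mathcal F_{2\epsilon}).$$

*(b) Let $\epsilon=1/100$, $\delta=1/8$, and $m\ge2$. There is a problem with one finite block $\mathcal D$, where $|\mathcal D|=(m+1)^2$ and $\Gamma_{\mathcal D}\le Cm\ln m$, on which every certifier for $\mathcal F$ has an instance with $\mathbb E_fN\ge cm$ and $\mathrm{OPT}_\epsilon(f;\mathcal F_{2\epsilon})\le C$.*

*(c) For the same $\epsilon$ and $\delta$, there is a problem with $m$ singleton blocks on which every certifier for $\mathcal F$ has an instance with $\mathbb E_fN\ge cm$ and $\mathrm{OPT}_{\epsilon/2}(f;\mathcal F_0)\le C$.*

Part (a) matches equation 6. Part (b) shows that the factor $\Gamma_{\mathcal D}$ is necessary up to $\ln^2|\mathcal D|$, so equation 6 does not extend to all kernels. Part (c) shows that the widening cannot be omitted in general.

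## 4 EXAMPLES AND SCOPE

**An explicit bound.** A critical cell of level $j$ contains an action $a$ at which its witness satisfies $g(a)\le v$. Since $U(a)\ge b^U\ge v+\epsilon$, this action obeys
$$L(a)\le f^\star,\qquad f(a)-f^\star\le2\eta_j,\qquad w(a)\ge\epsilon. \tag{7}$$
Thus $\Psi(f)\le\sum_j4^j\mathcal N_j$, where $\mathcal N_j$ counts the level-$j$ cells that meet the set in equation 7. A Matérn block contributes at most $O(B^{d/\nu}\epsilon^{-2-d/\nu})$.

**A band that prunes nothing can change the rate.** On one Matérn block, let $q(\boldsymbol x)=(\|\boldsymbol x\|^2/d)^k$ for an integer $k\ge1$. Take $f=\frac12+\frac q4$, $L=\frac12+\frac q8$, $U=1$, and $B=\max\{1,\|f\|_\kappa\}$. Every action survives observational pruning. On fine grids, $\gamma_T\asymp T^{d/(2\nu+d)}$ (Janz et al., 2026), so equation 1 does not tend to zero when $2\nu\le d$. Even the rate $\sqrt{\gamma_T/T}$ corresponds to $\epsilon^{-2-d/\nu}$ outcomes. Only the origin satisfies $L\le f^\star$, however. Hence $\Psi(f)=O(\epsilon^{-2})$ in every dimension and for every $k$.

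**Limitations.** The lower bounds concern procedures whose causal knowledge consists of the band. A particular PAG may impose further joint constraints on the responses. The comparison class enlarges the norm bound by a constant that we have not optimized. Theorem 3(a) uses singleton blocks, and does not claim that the iterated logarithm is needed for each fixed Matérn kernel. Algorithm 2 assumes exact minimization over $\mathcal F$, and its guarantee counts interventions only.

## CONCLUSION AND FUTURE WORK

For Matérn and discrete targets, the critical cells determine the cost of certification under any observational band, up to the stated relaxation and an iterated logarithm. For general kernels, a band can hide a highly informative experiment, and finding it can cost a factor of the information gain. Two questions remain open here: the smallest norm enlargement for which equation 6 holds, and an analogue for the nonconvex joint identified set of a PAG.

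## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

All results are theoretical. Appendix B contains the proofs and states the external facts they use.

## APPENDIX A: RELATED WORK

**Bandits with bounds.** Zhang & Bareinboim (2017) clip optimistic indices with causal bounds, so that arms whose bounds cannot reach the optimum are rarely played. Sharma et al. (2020) treat finite and linear bandits with mean bounds, and tighten the bounds through the linear structure. Both study cumulative regret. The condition $L\le f^\star$ and our minimization over $\mathcal F$ descend from these ideas.

**Kernel bandits.** Separate data sets for separate accuracy levels come from Auer (2002) and Valko et al. (2013). The rate $\sqrt{\gamma_T/T}$ is known (Vakili et al., 2021), and Ma & Scarlett (2026) show that its cumulative analogue is nearly minimax for general kernels. Theorem 1 adds the restriction to the sets $\mathcal A_j$, by showing that a globally optimistic rule preserves the required independence. Shekhar & Javidi (2022) give instance-dependent cumulative-regret bounds for Matérn kernels without a band. Like Scarlett et al. (2017), they perturb by a fixed bump. We instead cut off a feasible response, which is what allows arbitrary bands. Local polynomial estimation is standard in smooth bandits (Liu et al., 2021).

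**Certified optimization.** Bachoc et al. (2021) analyze a certified version of the optimistic tree search of Munos (2011) for Lipschitz functions. Zhao (2026) proves a noisy instance-dependent lower bound for that class, and matches it by a tree search with confidence factor $\ln(1/\delta)+\ln\ln(1/\epsilon)$. That form of the factor is therefore not new. Zhao's alternatives are maxima of $f$ and a cone, which preserve neither higher smoothness nor a band.

**Other borrowed devices.** The relaxing thresholds in Algorithm 2 adapt an idea of Grossman & Moshkovitz (2015). Interleaving runs to control the expected cost follows Chen & Li (2015), and is also used by Zhao (2026). Theorem 3(a) adapts the disjoint-events arguments of Farrell (1964) and Chen et al. (2017). Theorem 3(b) uses a band to realize a hidden informative action of the kind studied by Wagenmaker & Foster (2023).

## APPENDIX B: PROOFS

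### B.1 Standard tools

The first lemma collects arguments of Vakili et al. (2021) and Srinivas et al. (2010).

**Lemma 1.** *(a) For a fixed design and a fixed action $a$, with probability at least $1-q$,*
$$|\mu(a)-f(a)|\le\Big(B\sqrt\lambda+\sqrt{\tfrac12\ln(2/q)}\Big)\,\sigma(a)/\sqrt\lambda.$$
*(b) Let $0<\eta\le2\rho$. Suppose that each of $n$ successive queries lies in $\mathcal D$ and satisfies $\rho\sigma/\sqrt\lambda>\eta/2$ just before it is made. Then $n\le16\rho^2\gamma_n(\mathcal D)/\eta^2$, and no action is queried more than $\lceil4\rho^2/\eta^2\rceil$ times.*

*Proof.* Put $\alpha=(K_n+\lambda I)^{-1}k_n(a)$. Expansion gives
$$\sigma^2(a)=\Big\|\kappa(\cdot,a)-\sum_i\alpha_i\kappa(\cdot,a_i)\Big\|_\kappa^2+\lambda\|\alpha\|^2.$$
The bias is therefore at most $B\sigma(a)$, and $\|\alpha\|\le\sigma(a)/\sqrt\lambda$. The noise term exceeds $t$ in absolute value with probability at most $2e^{-2t^2/\|\alpha\|^2}$. This proves (a).

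For (b), the chain rule for determinants gives
$$\gamma_n(\mathcal D)\ge\frac12\sum_i\ln\Big(1+\frac{\sigma_{i-1}^2(a_i)}\lambda\Big)\ge\frac n2\ln\Big(1+\frac{\eta^2}{4\rho^2}\Big)\ge\frac{n\eta^2}{16\rho^2}.$$
After $t$ queries at $a$ we have $\sigma^2(a)\le\lambda/t$, which gives the last claim. ∎

**Change of measure.** If $\mathbb E_fN<\infty$ and $E$ is determined by the history up to the stopping time $N$, then
$$\mathrm{kl}(\Pr\nolimits_fE,\Pr\nolimits_gE)\le c_0\,\mathbb E_f\sum_{t\le N}(f(a_t)-g(a_t))^2, \tag{8}$$
where $\mathrm{kl}$ is binary relative entropy. This is the chain rule followed by data processing (Kaufmann et al., 2016, Lemma 1), and the argument does not require finitely many actions. We also use $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$. In particular,
$$x\ge\tfrac12,\quad y\le\delta\le\tfrac18\quad\Longrightarrow\quad\mathrm{kl}(x,y)\ge\tfrac16\ln(1/\delta). \tag{9}$$

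**Lemma 2 (Verification).** *Let $\delta\le1/8$. Consider finitely many claims of the form $g(a_i)>c_i$ or $g(a_i)<c_i$, which $f$ satisfies with margins at least $\Delta_i\in(0,1]$. There is a procedure that stops under $f$ after at most $C\sum_i\Delta_i^{-2}\ln(1/\delta)$ outcomes in expectation. Under any response $g$ that violates a claim, it stops with probability at most $\delta$.*

*Proof.* Test the claims in turn. For a claim $g(a)>c$ with margin $\Delta$, sample $a$ until
$$S_t=\sum_{s\le t}(Y_s-c-\Delta/2)\ge\frac{\ln(1/\delta)}{4\Delta}.$$
If $g(a)\le c$, then $e^{4\Delta S_t}$ is a supermartingale. By Ville's inequality, the test ends with probability at most $\delta$. Under $f$, for $t\ge\Delta^{-2}\ln(1/\delta)$, it lasts beyond $t$ with probability at most $e^{-t\Delta^2/8}$. The other type of claim is symmetric. The procedure stops only if every test ends, so one violated claim suffices for the error bound. ∎

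### B.2 Proof of Theorem 1

**Independence.** Draw in advance an independent sequence of outcomes for each level and each action. Define a *complete schedule*: for $j=1,\dots,J$ in turn, apply step 4 at level $j$ to every action, in lexicographic order of $(L_{j-1}(a),a)$. Label that operation $(L_{j-1}(a),a,j)$. Since $L_j(a)\ge L_{j-1}(a)$, the labels of one action increase with $j$. An interval of level $j$ has width at most $\eta_j$.

We claim that Algorithm 1 performs an initial segment of these operations in lexicographic order of their labels, with the same results. Suppose this has held so far and the algorithm does not stop. The selected action has an interval of width at least $\widetilde R>\epsilon$, so its level $j-1$ is below $J$. Its next label is the least of the next labels of all actions, and hence the least unperformed label. The level-$j$ operations already performed are exactly those with smaller labels, in the same order. Thus $D_j$ agrees with the complete schedule, and the claim follows by induction.

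In the complete schedule, the order at level $j$ depends only on outcomes of lower levels. The quantity $\sigma$ depends only on query locations. Conditional on the lower levels, the design used for each level-$j$ interval is therefore fixed. Apply Lemma 1(a) with $q=\delta_I/(|\mathbb A_h|J)$, and take a union bound together with Assumption 1. With probability at least $1-\delta_O-\delta_I$, all intervals contain their responses. We work on this event.

**Counting.** The least current lower endpoint is at most $f_h^\star$, which gives (a). If $a$ is queried at level $j$, then
$$L(a)\le L_{j-1}(a)\le f_h^\star,\qquad f(a)\le L_{j-1}(a)+\eta_{j-1}\le f_h^\star+2\eta_j,\qquad w(a)>\max\{\eta_j,\epsilon\}.$$
Hence $a\in\mathcal A_j$, and Lemma 1(b) gives (b).

Intervals only shrink, so $\widetilde R$ never increases. When a level-$j$ query is made, $\widetilde R\le\eta_{j-1}$. Under the condition in (c), part (b) forces a query at a level above $k$, so $\widetilde R\le2^{-k}$. Finally, let $j$ be the highest level queried among the first $T$ outcomes. Summing (b) gives $T\le\frac{64}3\rho^24^j\gamma_T(\mathcal A_\star)$. Together with $\widetilde R\le2\cdot2^{-j}$, this proves equation 4. ∎

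### B.3 Proof of Proposition 1

The RKHS is the orthogonal sum of the block spaces. It suffices to construct a tree in each block and take their union.

**Finite blocks.** Use the block itself as the cell and window at every level, with its indicator as the cut-off. Then (T1) and (T3) hold with $\Lambda=1$. For a singleton, a sample mean gives (T2).

For a general block $\mathcal D$, let $\lambda=B^{-2}$ and $\rho_0=1+\sqrt{\frac12\ln(8|\mathcal D|)}$, so that $\rho_0^2\le6\ln(2|\mathcal D|)$. Repeatedly query the first action with $\rho_0\sigma/\sqrt\lambda>\eta_j/2$ until none remains. This design is fixed. By Lemma 1(a), its estimate is accurate with probability at least $3/4$.

Since $\eta_j>\epsilon/8$ for $j<J$, the last claim of Lemma 1(b) bounds the size of the design by the horizon in $\Gamma_{\mathcal D}$. The first claim then bounds it by $16\rho_0^24^j\Gamma_{\mathcal D}$. The pointwise median of $2\lceil4\ln(1/p)\rceil+1$ independent repetitions is accurate with probability at least $1-p$, by Hoeffding's inequality.

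**Matérn blocks.** Here constants may depend on $d$, $\nu$, and the length scale. Put $s=\nu+d/2$ and $\Omega=(-1,2)^d$. We use three standard facts.

1. The RKHS consists of the restrictions of $H^s(\mathbb R^d)$, with a norm equivalent to the least $H^s$ norm of an extension (Wendland, 2005, Chapter 10).
2. Every $u\in H^s(\Omega)$ admits a polynomial $P$ of degree below $\lceil s\rceil$ with $\|u-P\|_{H^s(\Omega)}\le C|u|_{H^s(\Omega)}$. The right side is the top-order seminorm, of Slobodeckij type for noninteger $s$ (Dupont & Scott, 1980).
3. The space $H^s(\Omega)$ embeds in $C(\overline\Omega)$. Multiplication by a fixed element of $C_c^\infty(\Omega)$ maps it boundedly into $H^s(\mathbb R^d)$.

Let $Q=z+r[0,1]^d$ be a subcube, with $r\le1$. Extend $h$ by fact 1 and set $u(y)=h(z+ry)$. Scaling the seminorm gives $|u|_{H^s(\Omega)}\le Cr^\nu\|h\|_\kappa$. By facts 2 and 3, some polynomial $P$ satisfies
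$$\|u-P\|_{H^s(\Omega)}+\sup\nolimits_\Omega|u-P|\le Cr^\nu\|h\|_\kappa. \tag{10}$$

Let $I$ be tensor Lagrange interpolation at $\lceil s\rceil^d$ fixed nodes of $[0,1]^d$, with Lebesgue constant $\Lambda_0$. It reproduces $P$, so $\sup_{[0,1]^d}|u-Iu|\le C_1r^\nu\|h\|_\kappa$ for a constant $C_1$.

Let $r_j$ be the largest of $1,\frac12,\frac14,\dots$ with $C_1Br_j^\nu\le\eta_j/4$. Then
$$C^{-1}\eta_j\le Br_j^\nu\le C\eta_j. \tag{11}$$
The left inequality follows from maximality if $r_j<1$, and from $B\ge1$ otherwise. Take the closed dyadic cubes of side $r_j$ as the cells of level $j$. The ratio $r_j/r_{j+1}$ is bounded by equation 11, which gives (T1).

For (T2), take $\lceil8\Lambda_0^24^j\ln(2\lceil s\rceil^d/p)\rceil$ outcomes at each rescaled node and interpolate their means. With probability at least $1-p$, every mean has error at most $\eta_j/(4\Lambda_0)$. Noise and interpolation error then contribute at most $\eta_j/4$ each.

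For (T3), let $r=r_j$ and fix $\chi_0\in C_c^\infty(\Omega)$ with values in $[0,1]$ that equals one on $[0,1]^d$. Set $\chi_Q(x)=\chi_0((x-z)/r)$ and $W_Q=(z+r\Omega)\cap[0,1]^d$. This window meets at most $7^d$ windows of any level $i\le j$.

Write $E=r^\nu\|h\|_\kappa+\sup_Q|h|$. Equation 10 gives $\sup_{[0,1]^d}|P|\le CE$. All norms on polynomials of bounded degree are equivalent, so $\|u\|_{H^s(\Omega)}\le CE$. Fact 3 now gives $\|\chi_Qh\|_\infty\le CE$ and $\|\chi_0u\|_{H^s(\mathbb R^d)}\le CE$. Because $1+|\xi/r|^2\le r^{-2}(1+|\xi|^2)$, rescaling the Fourier transform yields
$$\|\chi_Qh\|_\kappa\le Cr^{d/2-s}E=Cr^{-\nu}E.$$
With equation 11, these bounds give equation 3. ∎

### B.4 Proof of Theorem 2: validity and upper bound

Consider one run with $\delta'\le1/8$ under any $f\in\mathcal F$. It terminates, because the tree is finite and each test has finitely many rounds.

Draw an independent probe for every cell of level below $J$ in advance. These probes determine all keys and recorded actions. For each level-$J$ cell with a finite key, then draw an infinite sequence of independent test rounds. The run removes each cell at most once, so this construction has the correct law.

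Call round $k$ *atypical* if $|\overline Y_k-f(a(Q))|>t_k$, where $t_k=\epsilon2^{-k}/16$. Conditional on the probes, this has probability at most
$$2e^{-2m_kt_k^2}\le2p^{2^k}. \tag{12}$$

**Validity.** Fix a chain of cells $Q_1^\star\supseteq\dots\supseteq Q_J^\star$ containing $a^\star$. Let $\mathcal E$ be the event that the $J-1$ probes on this chain are accurate and no round at $Q_J^\star$ is atypical. By equation 12, $\Pr(\mathcal E^c)\le Jp$.

On $\mathcal E$, the pair $(f,a^\star)$ is feasible in the key of every chain cell, so these keys are at most $f^\star$. The function defining the last key is within $\eta_{J-1}\le\epsilon/4$ of $f$ on $Q_{J-1}^\star$. Hence $f(a(Q_J^\star))\le\ell(Q_J^\star)+\epsilon/4$. Every rejection threshold is at least $\ell(Q_J^\star)+3\epsilon/8$, and $t_k\le\epsilon/32$, so $Q_J^\star$ is not rejected. At every visit to step 2, the queue therefore contains a chain cell, and the least key is at most $f^\star$.

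It follows that $\ell\le f^\star$ for either kind of output. An output of step 2 also satisfies $f(a^U)\le b^U=\ell+\epsilon$. If the $i$th tested cell has $f(a(Q))>\ell(Q)+\epsilon$, it passes its final round $k$ with conditional probability at most $e^{-m_k\epsilon^2/2}\le p^{8^k}\le p^i$. The total error probability is at most
$$Jp+\sum_{i\ge1}p^i\le(J+2)p\le\delta'.$$
Summing over the runs proves that Algorithm 2 is an $(\epsilon,\delta)$-certifier.

**Cells that can be removed.** Call $Q$ *reachable* if, for some $k\ge0$, its $k$th ancestor is critical and the probes of its first $k$ ancestors are all inaccurate. The zeroth ancestor is $Q$ itself.

On $\mathcal E$, every removed cell has key at most $v$. If it has level 1, it is critical, because $|g-f|\le1=2\eta_1$ for all $g\in\mathcal F$. If it has level $j>1$ and its parent's probe is accurate, the function defining its key is within $\eta_{j-1}=2\eta_j$ of $f$ on the cell. It is again critical. The parent of a removed cell was itself removed, so by induction every removed cell is reachable.

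A critical cell has at most $\Lambda^k$ descendants $k$ levels below it. For each of them, the $k$ relevant probes are all inaccurate with probability at most $p^k$. Since $4\Lambda p\le1/2$,
$$\mathbb E\sum_{Q\text{ reachable}}4^{\mathrm{level}(Q)}\le\Psi(f)\sum_{k\ge0}(4\Lambda p)^k\le2\Psi(f). \tag{13}$$

**Cost of the tests.** For a level-$J$ cell, let $X_Q$ count the outcomes up to and including the first rejection in its infinite sequence. Put $X_Q=0$ if there is no rejection or the key is infinite. A first rejection in round $k\ge2$ requires
$$\overline Y_k-\overline Y_{k-1}>\epsilon2^{-k}/4>t_k+t_{k-1},$$
so one of these two rounds is atypical. Therefore
$$\mathbb E[X_Q\mid\text{probes}]\le m_1+\sum_{k\ge2}4p^{2^{k-1}}(m_1+\dots+m_k)\le C4^J\ln(1/p).$$

At most one test ends in acceptance. If it is the $i$th, its last round has $8^k\le8i$, so it uses at most $Ci4^J\ln(1/p)$ outcomes. On $\mathcal E$, $i$ is at most the number of reachable level-$J$ cells.

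Reachability depends only on the probes. Combining these bounds with (T2) and equation 13, the cost $N'$ of the run satisfies
$$\mathbb E[N'\mathbf 1_{\mathcal E}]\le CM\Psi(f)\ln(1/p). \tag{14}$$

**Interleaving.** If $\Psi(f)=0$, all level-1 keys exceed $v$. One of them is at most $f^\star$, so $v=b^U-\epsilon$ and the algorithm stops immediately.

Otherwise, equation 14 and Markov's inequality show that, with probability at least $3/4$, run $r$ would stop within
$$n_r=8CM\Psi(f)\ln\big(\Lambda(J+2)2^r/\delta\big)$$
of its own queries. Let $R$ be the first run for which this happens. Independence gives $\Pr(R=r)\le4^{1-r}$, and the schedule gives $N\le2^Rn_R$. Hence
$$\mathbb E_fN\le4\sum_{r\ge1}2^{-r}n_r\le CM\Psi(f)\ln(\Lambda J/\delta).\qquad∎$$

### B.5 Proof of Theorem 2: lower bounds

Take $(\omega,\epsilon')=(2\epsilon,\epsilon)$ for the first bound, and $(\omega,\epsilon')=(0,\epsilon/2)$ when $b^U<f^\star+\epsilon/2$. In both cases,
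$$v-\omega<f^\star-\epsilon'.$$

**A local alternative for each critical cell.** Let $Q$ be critical at level $j$, with witness $g$ and an action $a\in Q$ such that $g(a)\le v$. Define
$$h=g-\omega\kappa(\cdot,a)-f,\qquad g_Q=f+\chi_Qh.$$
We have $\|h\|_\kappa\le3B$ and $\sup_Q|h|\le2\eta_j+2\epsilon\le34\eta_j$. Equation 3 gives
$$\|g_Q\|_\kappa\le38\Lambda B,\qquad\|g_Q-f\|_\infty\le37\Lambda\eta_j.$$
At every action, $g_Q$ is a convex combination of $f$ and $g-\omega\kappa(\cdot,a)$. Both lie in $[L-\omega,U+\omega]$, since $|\kappa|\le1$. Thus $g_Q\in\mathcal F_\omega$. Moreover, $g_Q=f$ off $W_Q$, and $g_Q(a)\le v-\omega<f^\star-\epsilon'$.

**Queries in one window.** Consider an $(\epsilon',\delta)$-certifier for $\mathcal F_\omega$ with $\mathbb E_fN<\infty$. The event that it stops with $\ell\ge f^\star-\epsilon'$ has probability at least $1-\delta$ under $f$ and at most $\delta$ under $g_Q$. By equations 8 and 9, its number $N(W_Q)$ of queries in $W_Q$ satisfies
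$$\mathbb E_fN(W_Q)\ge\frac{4^j\ln(1/\delta)}{6c_0(37\Lambda)^2}. \tag{15}$$

**Combining the scales.** List the critical cells from the deepest level to the shallowest. Keep a cell if its window is disjoint from those of all cells already kept. Assign each kept cell to itself, and each other critical cell to an earlier kept cell whose window meets its own.

By (T3), a kept cell of level $j$ receives at most $\Lambda$ cells of each level $i\le j$. Their total weight in $\Psi(f)$ is at most $\frac43\Lambda4^j$. Hence
$$\sum_{Q\text{ kept}}4^{\mathrm{level}(Q)}\ge\frac{3\Psi(f)}{4\Lambda}.$$
Summing equation 15 over the disjoint kept windows proves both lower bounds.

For Remark 2, use instead the event that the procedure stops with $\widehat a\notin W_Q$. Under $g_Q$ this is an error, because $g_Q(\widehat a)=f(\widehat a)\ge f^\star$. Under $f$, it has probability at least $1/2$ for all kept cells but at most one. The omitted cell has weight at most $4^J\le256\epsilon^{-2}$. ∎

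### B.6 Proof of Theorem 3

All bands below, including their widenings, lie in $[1/20,19/20]$. Thus $c_0$ is an absolute constant in both noise models.

**Part (a).** Let $n$ be the largest integer with $n^{-n}/4\ge2\epsilon$. For small $\epsilon$, we have $n\ge16$ and $\ln n\ge c\ln\ln(8/\epsilon)$. Put $\Delta_k=n^{-k}/4$ for $1\le k\le n$, $Z=\sum_k\Delta_k^2\le1$, and $K=\lceil\epsilon^{-2}\rceil$.

Use the identity kernel on actions $0,\dots,K$, with $B=\sqrt{K+1}$. Action $0$ has band $\{1/2\}$, and the others have band $[1/4,3/4]$. Draw $f(1),\dots,f(K)$ independently, with $f(i)=1/2+\Delta_k$ having probability $\Delta_k^2/Z$. Then $f^\star=1/2$.

A certifier tailored to $f$ uses Lemma 2 to verify that every response exceeds $1/2-\epsilon/2$ and that response $0$ is below $1/2+\epsilon/2$. It then returns $(0,1/2-\epsilon/2)$. It is valid for $\mathcal F_{2\epsilon}$. Since $(f(i)-1/2)^{-2}$ has prior mean $n/Z$,
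$$\mathbb E_{\rm prior}\,\mathrm{OPT}_\epsilon(f;\mathcal F_{2\epsilon})\le C\frac{Kn}Z\ln\frac1\delta. \tag{16}$$

Now take any certifier for $\mathcal F$. We may assume that its expected cost is finite on the support of the prior. Fix $i\ge1$ and let $\tau$ count the queries at $i$. Let $\Pr_k$ be the law when $f(i)=1/2+\Delta_k$, and let $\Pr_0$ be the law when $f(i)=1/2-2\epsilon$. In both, the other responses follow the prior and can be treated as internal randomness.

The event $G=\{N<\infty,\ \ell\ge1/2-\epsilon\}$ has $\Pr_kG\ge1-\delta$ for $k\ge1$, and $\Pr_0G\le\delta$. The two means at $i$ differ by at most $2\Delta_k$. Equations 8 and 9 give
$$\mathbb E_k\tau\ge\frac{\ln(1/\delta)}{24c_0\Delta_k^2}. \tag{17}$$

Set $s_0=0$ and $s_k=\ln n/(32c_0\Delta_k^2)$. An event $E$ of the form $G\cap\{\tau\le s\}$ or $G\cap\{s'<\tau\le s\}$ depends on action $i$ only through its first $\lfloor s\rfloor$ outcomes. By data processing,
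$$\mathrm{kl}(\Pr\nolimits_kE,\Pr\nolimits_0E)\le4c_0\Delta_k^2s. \tag{18}$$
For $s=s_{k-1}$, the right side is at most $\ln n/(8n^2)\le1/32$. Pinsker's inequality gives $\Pr_k(G,\ \tau\le s_{k-1})\le\delta+1/8\le1/4$.

Call $k$ *cheap* if $\Pr_k(\tau>s_k)\le1/4$. For cheap $k$, the event $E_k=G\cap\{s_{k-1}<\tau\le s_k\}$ has $\Pr_kE_k\ge1/4$. Equation 18 with $s=s_k$ yields
$$\tfrac14\ln\frac1{\Pr_0E_k}-\ln2\le\frac{\ln n}8,\qquad\text{so}\qquad\Pr\nolimits_0E_k\ge\frac1{16\sqrt n}.$$
The events $E_k$ are disjoint subsets of $G$, and $\Pr_0G\le1/8$. Hence at most $2\sqrt n\le n/2$ indices are cheap. Every other index has $\mathbb E_k\tau\ge s_k/4$.

Combine this with equation 17, average over $k$, and sum over $i$:
$$\mathbb E_{\rm prior}\,\mathbb E_fN\ge c\frac{Kn}Z\Big(\ln n+\ln\frac1\delta\Big).$$
Comparison with equation 16 gives an instance $f$ with the asserted ratio.

**Part (b).** For a parameter $(t,x,y)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$, take the following $(m+1)^2$ actions.

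| Response | Band |
|---|---|
| $t$ | $\{0.3\}$ |
| $x_i$ | $[0.4,\,0.7]$ |
| $y_j$ | $[0.1,\,0.4]$ |
| $(x_i+y_j)/\sqrt2$ | $[0.8/\sqrt2,\,1.1/\sqrt2]$ |

The feature vectors have unit length. Let $\kappa$ be their inner product and $B=\sqrt{2m+1}$. The kernel has rank $2m+1$, so $\gamma_n\le\frac{2m+1}2\ln(1+nB^2)$ at $\lambda=B^{-2}$. This gives $\Gamma_{\mathcal D}\le Cm\ln m$.

Let $f^0$ have $t=0.3$, all $x_i=0.7$, and all $y_j=0.4$. Obtain $f^i$ from $f^0$ by lowering $x_i$ to $0.4$, and $g^j$ by lowering $y_j$ to $0.1$. All these functions lie in $\mathcal F$.

A certifier tailored to $f^i$ verifies that $x_i<0.45$ and $0.295<t<0.305$. By Lemma 2, this has bounded expected cost. Within the widened band, these claims force
$$y_j\ge0.8-0.02\sqrt2-0.45>0.3\qquad\text{for every }j.$$
The responses in the second and fourth rows of the table are at least $0.38$. The first action and $\ell=0.295$ therefore satisfy equation 2, and $\mathrm{OPT}_\epsilon(f^i;\mathcal F_{2\epsilon})\le C$.

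Now run any certifier for $\mathcal F$ for at most $n=\lfloor m/(32c_0)\rfloor$ queries. Each query involves at most one coordinate of $x$ and at most one of $y$. Under $f^0$, some $x_i$ and some $y_j$ are each involved in at most $n/m$ queries in expectation. By equation 8 and Pinsker's inequality, the truncated laws under $f^i$ and $g^j$ are each within total variation $1/8$ of the law under $f^0$.

Stopping with $\ell\ge0.29$ is an error under $g^j$. Under $f^i$, it therefore occurs within $n$ queries with probability at most $3/8$. Stopping with $\ell<0.29$ is an error under $f^i$, and has probability at most $1/8$. Thus $\Pr_{f^i}(N\le n)\le1/2$, and $\mathbb E_{f^i}N\ge m/(64c_0)$.

**Part (c).** Use the identity kernel on $m$ actions, $B=\sqrt m$, and the band $[1/4,3/4]$. Let $f^0\equiv3/4$, and obtain $f^i$ by lowering response $i$ to $1/4$. A tailored certifier verifies that response $i$ is below $1/4+\epsilon/2$ and returns $(i,1/4)$. Lemma 2 gives $\mathrm{OPT}_{\epsilon/2}(f^i;\mathcal F_0)\le C$.

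For any certifier for $\mathcal F$, take $n$ as in part (b). Some action $i$ receives at most $n/m$ of the first $n$ queries in expectation under $f^0$. The truncated laws under $f^0$ and $f^i$ are then within total variation $1/8$. Stopping with $\ell\le1/4$ is an error under $f^0$, and stopping with $\ell>1/4$ is an error under $f^i$. Hence $\Pr_{f^i}(N\le n)\le3/8$, and $\mathbb E_{f^i}N\ge m/(64c_0)$. ∎
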